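# Which Data Are Good? Per Se Welfare Guarantees for Price Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A consumer dataset is *per se good* if giving it to a price-discriminating monopolist raises welfare whatever conditionally independent information she already holds. I ask when such datasets exist in the model of Farboodi, Haghpanah, and Shourideh (2025), with finitely many types and revenue curves that are smooth and strictly concave over the relevant prices. They show that for *all* data to be good, two demand curves must span the others. I show that no spanning is needed for *some* noisy dataset that distinguishes the types to be strictly per se good. Such a dataset exists if and only if, for each pair of types, the curvature of welfare has a positive mean under each member of an explicit family of triangular and beta distributions. In that case, almost every dataset with three or more record values becomes strictly per se good once it is sampled often enough. I also compute the best welfare guarantee, per unit of information, that noisy datasets distinguishing the types can offer.

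## 1 Introduction

Decisions about consumer data are often made one dataset at a time. A firm proposes to set prices using browsing histories, or location records, and a regulator must respond. The regulator can study the proposed dataset. It is much harder to learn what the firm already knows, and the same dataset can help consumers when it is added to one body of knowledge and hurt them when it is added to another.

Farboodi, Haghpanah, and Shourideh (2025), henceforth FHS, identify when this difficulty disappears. In their model each consumer type has a demand curve, and a seller sets prices after observing a signal about the type. They call information "per se" good if every refinement of every segmentation raises welfare. This property requires a spanning condition: all demand curves must be linear combinations of two of them. With three or more types the condition is a knife-edge. For example, it fails for any three distinct constant-elasticity demands.

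Their result classifies families of demand curves, and treats all datasets alike. This paper asks the corresponding question about the data. When information as a whole is neither good nor bad, can a *particular* dataset be per se good or bad?

I consider datasets that are noisy, so that no record rules out a type, and separating, so that different types generate different distributions of records. Conditional on the type, the record is independent of the seller's existing information, which is otherwise arbitrary. A dataset is *strictly* per se good if its welfare gain per unit of information is bounded away from zero. Throughout, there are finitely many types, and revenue curves are smooth with negative second derivatives over the range of monopoly prices.

**First result.** Whether such a dataset exists depends only on pairs of types. For each pair, write welfare as a function $f$ of the share of one of the two types in the market. A noisy, separating, strictly per se good dataset exists if and only if, for every pair, $f''$ has a positive mean under each of the following distributions on $[0,1]$:

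- the triangular distributions;
- the $\mathrm{Beta}(a,3-a)$ distributions with $0\le a\le 1$, and their mirror images.

When these tests are passed, the dataset needs no careful design. Sufficiently many independent draws from almost any dataset with three or more record values will do. Reversing the signs characterizes bad data.

The triangular tests are the classical comparison between full discrimination and uniform pricing. The beta tests are new, and they are what noise adds. If one of them is negative, then no noisy separating dataset is per se good, however accurate it is. This can happen even when full information is beneficial at every prior. Table 1 places the result between the classical comparison and that of FHS.

| Guarantee | Condition on $f''$ for each pair | Spanning needed |
|---|---|---|
| Full information is good at every prior | triangular means $\ge 0$ | no |
| Some noisy separating dataset is strictly per se good | triangular and beta means $>0$ | no |
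| All information is good (FHS) | $f''\ge0$ everywhere | yes |

*Table 1: Three welfare guarantees.*

The condition in the middle row survives small smooth perturbations of demand. It also gives a sharp threshold for any finite number of constant-elasticity demands satisfying the concavity assumption. If the elasticities differ by less than one half, large generic samples are per se bad for total surplus. If two of them differ by more than one half, no noisy separating dataset is.

**Second result.** The second result is quantitative and applies whether or not the tests are passed. As the seller's existing information varies, the welfare effect of a dataset per unit of information ranges between a lower and an upper bound. I give an explicit interval that lies between these bounds for every noisy separating dataset. I then show that the bounds for large generic samples converge to its endpoints. Thus no noisy separating dataset has a better worst case than the limit obtained by repeated sampling.

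Section 2 presents the model. Section 3 gives the characterization and its implications. Section 4 gives the bounds and two examples, and Section 5 concludes. The Appendix contains the proofs.

### 1.1 Related Literature

The closest paper is FHS. I take from it the model, the term "per se," the measure of welfare change per unit of information, and the demand curves in my examples. Its two theorems range over all refinements of information, and so are statements about the convexity of a value function. Convexity plays a similar role in Curello and Sinander (2022). Fixing the dataset leads to a different condition, which nonconvex value functions can satisfy.

The classical literature compares full discrimination with uniform pricing (Pigou, 1920; Varian, 1985; Aguirre, Cowan, and Vickers, 2010). Bergemann, Brooks, and Morris (2015) describe the outcomes of all segmentations when values can be learned exactly. In that setting, Higueras (2024) characterizes the databases that cannot reduce consumer surplus when the regulator knows the distribution of labels but not their relation to values. Thereze and Vaidya (2026) bound the consumer surplus consistent with observed market outcomes. My regulator knows how records relate to types, and does not know what else the seller has seen. Robustness to outside information is studied by Dworczak and Pavan (2022) in persuasion and by Brooks, Frankel, and Kamenica (2024) in the comparison of signals. Proposition 2 below is a simple use of the latter paper's viewpoint.

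One step of the proof splits a market into two-type markets with the same price. This is the pairwise-signal argument of Kolotilin, Corrao, and Wolitzky (2025). The other steps concern large samples. Moscarini and Smith (2002) show that the value of a large sample to a decision maker is governed by a pair of states. Mu, Pomatto, Strack, and Tamuz (2021) and Farooq, Fritz, Haapasalo, and Tomamichel (2024) use moments of likelihood ratios to compare large samples for all convex objectives. I fix one nonconvex objective and sign the effect uniformly over beliefs. The form of the result is modeled on eventual-positivity theorems for polynomials (Pólya, 1928; Handelman, 1986), in which positivity of a transform yields positive coefficients after enough convolutions.

## 2 Model

A seller with zero marginal cost faces types $\Theta=\{1,\dots,K\}$, $K\ge2$, distributed according to a full-support prior $\mu_0$. Type $i$ has a nonnegative, nonincreasing, integrable demand curve $D_i$ and revenue curve $R_i(p)=pD_i(p)$. The following assumption is maintained throughout. It is a smooth version of the concavity and partial-inclusion conditions of FHS.

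**Assumption 1.** *Each $R_i$ has a unique maximizer $p_i$, is nondecreasing below it, and is nonincreasing above it. There is a nondegenerate compact interval $I\subset(0,\infty)$, containing every $p_i$, on which each $R_i$ is $C^3$ with $R_i''<0$ and $R_i'(p_i)=0$.*

A market is a distribution $\mu\in\Delta\Theta$. The *pure* market $e_i$ contains only type $i$. The seller's price $p(\mu)$ is the unique solution in $I$ of $\sum_i\mu_iR_i'(p)=0$. Fix a weight $\alpha\in(0,1]$ on consumer surplus, and define welfare by
$$
V_i(p)=\alpha\int_p^\infty D_i(u)\,du+(1-\alpha)R_i(p),\qquad W(\mu)=\sum_i\mu_iV_i(p(\mu)).
$$
By the implicit function theorem, $W$ is $C^2$ on $\Delta\Theta$, including its boundary. A segmentation $\sigma$ is a distribution over markets with mean $\mu_0$. Its welfare is $\mathbb E_\sigma[W]$.

A *dataset* $\pi$ consists of a finite set $S$ of record values and a distribution $\pi_i\in\Delta S$ for each type, where the $\pi_i$ are not all equal. It is *noisy* if $\pi_i(s)>0$ for all $i$ and $s$. It is *separating* if the $\pi_i$ are distinct. The dataset $\pi^n$ consists of $n$ records of each consumer, drawn independently given the type.

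The seller holds some segmentation $\sigma$ and then observes the record. Conditional on the type, the record is independent of her existing signal. She therefore updates each market $\mu$ to $\mu^s$, where $\mu_i^s\propto\mu_i\pi_i(s)$. For a function $F$ on markets, let
$$
T_\pi F(\mu)=\sum_{s}\Big(\sum_i\mu_i\pi_i(s)\Big)F(\mu^s).
$$
Note that $T_{\pi^n}=(T_\pi)^n$.

Following FHS, I measure information by the expected increase in $Q(\mu)=\|\mu\|_2^2$. (They omit one coordinate from the norm, which changes the measure by at most a bounded factor.) The welfare effect of $\pi$ per unit of information is
$$
\Delta(\pi,\sigma)=\frac{\mathbb E_\sigma[T_\pi W-W]}{\mathbb E_\sigma[T_\pi Q-Q]}.
$$
If the denominator is zero, beliefs do not move and welfare is unchanged. Let $\underline\Delta(\pi)$ and $\overline\Delta(\pi)$ be the infimum and supremum over all other segmentations. Both are finite, because $CQ+W$ and $CQ-W$ are convex for large $C$.

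## 3 Characterization of Per Se Data and Implications

**Definition 1 (Per se data).** *A dataset $\pi$ is per se good if $\underline\Delta(\pi)\ge0$, and per se bad if $\overline\Delta(\pi)\le0$. It is strictly per se good or bad if the corresponding inequality is strict.*

These properties do not depend on the prior. To see this, let
$$
r_\pi(\mu)=\frac{T_\pi W(\mu)-W(\mu)}{T_\pi Q(\mu)-Q(\mu)}
$$
wherever the denominator is positive. For a separating dataset, this means at every market that is not pure. The rate $\Delta(\pi,\sigma)$ is a weighted average of values of $r_\pi$. Moreover, any $\mu$ belongs to a segmentation of $\mu_0$ whose other markets are pure. Hence
$$
\underline\Delta(\pi)=\inf_\mu r_\pi(\mu),\qquad \overline\Delta(\pi)=\sup_\mu r_\pi(\mu).\tag{1}
$$

For $i\ne j$ and a function $F$ on markets, write $F_{ij}(z)=F((1-z)e_i+ze_j)$. The characterization averages $W_{ij}''$ under the following distributions.

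**Definition 2 (Tests).** *For $m\in(0,1)$, let $\tau_m$ be the triangular distribution on $[0,1]$ with density $2\min\{z/m,(1-z)/(1-m)\}$. For $a\in(0,1]$, let $\beta_a$ have density proportional to $z^{a-1}(1-z)^{2-a}$. Let $\beta_0$ be the point mass at $0$. The set $\mathcal T$ of tests consists of these distributions and their images under $z\mapsto1-z$.*

The tests form a single weakly continuous path. It runs from the point mass at $0$ through the $\beta_a$ to $\beta_1=\lim_{m\to0}\tau_m$, then through the triangular distributions, and then through the mirrored beta distributions to the point mass at $1$. In particular, $\mathcal T$ is compact.

Finally, for a noisy dataset let $X_{ij}(s)=\log(\pi_j(s)/\pi_i(s))$. Call the dataset *rich* if it is noisy and satisfies two conditions.

- **(R1)** For $i\neq j$, the differences $X_{ij}(s)-X_{ij}(s')$ are not all integer multiples of one number.
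- **(R2)** For distinct $i,j,k$, the functions $X_{ki}$, $X_{kj}$, and $1$ on $S$ are linearly independent.

A rich dataset is separating. If $|S|\ge3$, Lebesgue-almost every dataset is rich. Indeed, when the $\pi_i$ are written in log-odds coordinates, (R1) holds outside countably many hyperplanes, and (R2) says that no three of them are collinear.

**Theorem 1 (Per se data).** *Under Assumption 1, the following statements are equivalent.*

*(A) Some noisy separating dataset is strictly per se good (bad).*

*(B) For all $i\neq j$ and all $\tau\in\mathcal T$, the mean $\mathbb E_\tau[W_{ij}'']$ is strictly positive (negative).*

*(C) For every rich dataset $\pi$, the dataset $\pi^n$ is strictly per se good (bad) for all sufficiently large $n$.*

*Moreover, if some noisy separating dataset is per se good (bad), then the inequalities in (B) hold weakly.*

Condition (B) involves only two demand curves at a time. Because $\mathcal T$ is compact, it is preserved by small $C^3$ perturbations of the revenue curves on $I$. In (C), a single threshold for $n$ works for every segmentation the seller might hold.

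### 3.1 Two Demand Curves

#### 3.1.1 Proof Sketch

Let $f=W_{12}$. If a dataset is per se good, then a second independent draw is good given the first, and so on. In the limit the type is revealed, so full information must be good at every prior $m$. This gives the triangular tests, because
$$
(1-m)f(0)+mf(1)-f(m)=\tfrac12m(1-m)\,\mathbb E_{\tau_m}[f''].\tag{2}
$$

For the beta tests, describe a market by its odds $y=z/(1-z)$. A record multiplies the odds by a likelihood ratio $L$, which has mean one under type 1. Define
$$
h(y)=(1+y)\,[f(z)-f(0)-zf'(0)].
$$
The dataset is per se good exactly when $\mathbb E_1[h(yL)]\ge h(y)$ for all $y$. The function $h$ is $O(y^2)$ at zero and $O(y)$ at infinity. It can therefore be integrated against $y^{-t-1}$ for $1<t<2$, and doing so gives
$$
\big(\mathbb E_1[L^t]-1\big)\int_0^\infty h(y)\,y^{-t-1}\,dy\ge0.
$$
The first factor is positive for every noisy dataset, so the dataset drops out of the inequality. The integral is a positive multiple of $\mathbb E_{\beta_{2-t}}[f'']$.

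The harder direction is that there are no other obstacles. It rests on showing that, in large rich samples, the rate in every market is close to one of the numbers $\frac14\mathbb E_\tau[f'']$.

#### 3.1.2 Interpretation: Where Learning Takes Place

FHS decompose $f''(z)$ into three effects of a small amount of information at $z$. A dataset that is not small adds up these effects over the beliefs that it moves the seller across. The tests are the weights that a large sample can put on those beliefs.

If both types are common in a segment, the sample nearly reveals the type, and the weights are triangular. If type 2 is rare, what matters is its rarity relative to the sample size. When it is only moderately rare, the sample still identifies it, and the weight is $\beta_1$. When it is extremely rare, beliefs hardly move, and the weight is $\beta_0$. Between these cases, the effect comes from unusual samples that leave the seller in doubt. Posterior odds on these samples follow a power law, which gives the weight $\beta_a$ with $0<a<1$.

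The beta tests thus concern segments that the seller has already classified with high confidence. Welfare effects in such segments are small in level, but a per se guarantee must cover them.

#### 3.1.3 No Test Is Redundant

**Proposition 1.** *Let $\alpha=\frac12$, and let $\mathcal T'$ be a proper closed subset of $\mathcal T$. There are two demand curves satisfying Assumption 1 for which $\mathbb E_\tau[W_{12}'']$ is strictly positive for every $\tau\in\mathcal T'$ and strictly negative for some $\tau\in\mathcal T$.*

For example, let $\mathcal T'$ contain the triangular distributions, their two limits, and the two point masses. Then full information is beneficial at every prior, and welfare is convex near both pure markets. Yet every noisy dataset lowers total surplus for some existing segmentation.

### 3.2 Reduction from Many Demand Curves to Pairs

Pairs suffice for two separate reasons.

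In a market that is far from pure, a large sample has nearly the effect of full information. The market can be split into markets with at most two types and the same price, which leaves welfare unchanged. The effect of full information is therefore an average of its effects on pairs.

Near a pure market $e_k$, this approximation is too coarse, since its error can be as large as the effect being signed. I instead identify the samples that account for what the seller learns about each rare type $j$. Their empirical distribution is close to one proportional to $\pi_k^{1-t}\pi_j^{t}$, for some $t\in[1,2]$. Under (R2), these distributions differ across $j$. On the samples that matter, the seller therefore weighs type $k$ against only one alternative. Interactions among three types, which give rise to the spanning condition, vanish in the limit. Example 1 shows that (R2) cannot be dropped.

### 3.3 Discussion and Connections to the Literature

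#### 3.3.1 Correlated Information

Without conditional independence, one noisy dataset is as hard to certify as all information together.

**Proposition 2.** *Let $\pi$ be noisy, and allow the seller's existing signal to have any joint distribution with the type and the record. Then $\pi$ weakly raises (lowers) welfare for every such signal if and only if $W$ is convex (concave).*

*Proof.* Convexity suffices by Jensen's inequality. For the converse, extend $W$ to $\mathbb R^K_+$ with homogeneity of degree one. If $W$ is not convex, there are $y,y'\ge0$ with $W(y)+W(y')<W(y+y')$. Choose record values $s\ne s'$. Scale both vectors down by a common factor until $y_i\le\mu_{0,i}\pi_i(s)$ and $y'_i\le\mu_{0,i}\pi_i(s')$ for all $i$. Let the existing signal pool masses $y$ of consumers with record $s$ and masses $y'$ with record $s'$, and reveal the type of everyone else. The dataset splits this pool and strictly lowers welfare. The concave case is symmetric. ∎

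Convexity and concavity of $W$ are the two properties that FHS characterize. Their spanning condition can thus be read as the cost of not knowing how the errors in a dataset relate to the seller's other information.

#### 3.3.2 Coarse Data

A dataset that is not separating partitions the types into *groups* with the same record distribution.

**Corollary 1.** *Fix a partition of $\Theta$ into at least two groups. A noisy, strictly per se good (bad) dataset with these groups exists if and only if (B) holds for every pair consisting of a mixture of the demand curves in one group and a mixture of those in another. In that case, the intervals spanned by the monopoly prices of different groups are disjoint. Also, every dataset with these groups that is rich as a dataset about groups is strictly per se good (bad) in large samples.*

## 4 Beyond Signs: Bounds and Large Samples

When a test fails, one can still ask how much harm a dataset must risk. For a market that is not pure, the rate of full information is
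$$
r_\infty(\mu)=\frac{\sum_i\mu_iW(e_i)-W(\mu)}{1-\|\mu\|_2^2}.
$$
Let $\underline\rho$ and $\overline\rho$ be the infimum and supremum of the set
$$
\big\{r_\infty(\mu):\mu\text{ not pure}\big\}\ \cup\ \big\{\tfrac14\mathbb E_{\beta_a}[W_{ij}'']: i\ne j,\ 0\le a\le1\big\}.
$$

**Theorem 2 (Bounds and large samples).** *Under Assumption 1, the following statements hold.*

*(i) Every noisy separating dataset satisfies $\underline\Delta(\pi)\le\underline\rho\le\overline\rho\le\overline\Delta(\pi)$.*

*(ii) Every rich dataset satisfies $\underline\Delta(\pi^n)\to\underline\rho$ and $\overline\Delta(\pi^n)\to\overline\rho$.*

FHS bound the rate over all refinements using the extreme eigenvalues of the Hessian of $W$. With three or more types, their interval always contains zero, because some information leaves prices unchanged. The interval $[\underline\rho,\overline\rho]$ need not contain zero.

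The proof uses only that $W$ is $C^2$. Theorem 2 therefore holds in any finite-state persuasion problem in which the sender's value function is $C^2$ on the closed simplex.

### 4.1 Two Examples

**Example 1 (Constant elasticity).** *Let $D_i(p)=(1+p)^{-\theta_i}$ with $1<\theta_1<\dots<\theta_K<2\theta_1-1$, and let $\alpha=\frac12$.*

*(a) If $\theta_K-\theta_1<\frac12$, every rich dataset is strictly per se bad in large samples.*

*(b) If $\theta_K-\theta_1>\frac12$, no noisy separating dataset is per se bad or per se good.*

*(c) If $K=3$, there is a noisy dataset $\pi$ satisfying (R1) such that $\pi^n$ is not per se bad for any $n$.*

FHS find the threshold $\frac12$ for two types, and observe that adding a third type destroys monotonicity. Parts (a) and (b) show that their threshold still determines whether per se bad data exist, for any number of types. Parts (a) and (c) together show that convergence to full information is not enough. Two sequences of datasets can both reveal the type in the limit, with one eventually per se bad and the other never so.

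**Example 2 (Data that are good for consumers).** *Let $D_i(p)=A_i-p+B_i/p$ on $[A_1/4,A_1]$, with demand constant below this interval and zero above it. Suppose that $0<A_1<\dots<A_K<2A_1$, that $B_i\ge0$, and that*
$$
B_i-B_{i+1}>\tfrac38A_K(A_{i+1}-A_i)\quad\text{for all } i<K.
$$
*Then every rich dataset is strictly per se good for consumer surplus ($\alpha=1$) in large samples. Unless the points $(A_i,B_i)$ are collinear, some other information lowers consumer surplus.*

## 5 Conclusions

A regulator who knows the dataset, and knows that its errors are independent of the seller's other information, can obtain per se guarantees without the spanning condition. For noisy separating data, a strict guarantee is available exactly when every pair of demand curves passes the triangular and beta tests. Large generic samples then provide it.

The analysis assumes finitely many types and record values, and it gives no explicit sample size. In the boundary case $\underline\rho=0$, it shows that the worst-case rate of large rich samples tends to zero, but does not determine whether a weakly per se good dataset exists.

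# Appendix

## A Proofs

Statements about bad data and upper bounds follow from those about good data and lower bounds by replacing $W$ with $-W$. I write $P_k$ and $\mathbb E_k$ for probability and expectation when records are generated by type $k$.

### A.1 Welfare Near a Pure Market

Let $F$ be $C^2$ on $\Delta\Theta$, and extend it to $\mathbb R^K_+$ with homogeneity of degree one. Fix a type $k$. For $x=(x_j)_{j\ne k}\ge0$ and $y\ge0$, define
$$
H(x)=F(e_k+x)-F(e_k)-\sum_{j\ne k}x_j\,\partial_jF(e_k),\qquad h_j(y)=H(ye_j),\qquad \phi(y)=\frac{y^2}{1+y}.
$$
For a noisy dataset, let $L_j$ be the likelihood ratio of type $j$ to type $k$, and write $xL=(x_jL_j)_{j\ne k}$.

**Lemma 1.**

*(a) If $\pi$ is noisy, $\mu_k>0$, and $x_j=\mu_j/\mu_k$, then*
$$
T_\pi F(\mu)-F(\mu)=\mu_k\big(\mathbb E_k[H(xL)]-H(x)\big).
$$

*(b) The ratio $h_j/\phi$ extends continuously to $[0,\infty]$. Its value is $\frac12\mathbb E_{\beta_0}[F_{kj}'']$ at $0$ and $\frac12\mathbb E_{\beta_1}[F_{kj}'']$ at $\infty$. For $1<t<2$,*
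$$
\frac{\int_0^\infty h_j(y)y^{-t-1}dy}{\int_0^\infty\phi(y)y^{-t-1}dy}=\tfrac12\mathbb E_{\beta_{2-t}}[F_{kj}''].
$$

*(c) There is a constant $C$ such that, for all $x\ge0$,*
$$
\Big|H(x)-\sum_jh_j(x_j)\Big|\le C\sum_{i<j}\sqrt{\phi(x_i)\phi(x_j)},\qquad |H(x)|\le C\sum_j\phi(x_j).
$$

*Proof.* (a) Homogeneity gives $T_\pi F(\mu)=\mu_k\mathbb E_k[F(e_k+xL)]$ and $F(\mu)=\mu_kF(e_k+x)$. The affine terms cancel because $\mathbb E_k[L_j]=1$.

(b) Let $f=F_{kj}$ and $z=y/(1+y)$. Then $F(e_k+ye_j)=(1+y)f(z)$ and $\phi(y)=(1+y)z^2$, so
$$
\frac{h_j(y)}{\phi(y)}=\frac{f(z)-f(0)-zf'(0)}{z^2}.
$$
The limits at $z=0$ and $z=1$ are $\frac12f''(0)$ and $\int_0^1(1-z)f''(z)\,dz$, as claimed.

Next, $h_j(y)=\int_0^y(y-u)h_j''(u)\,du$ and $h_j''(y)=f''(z)/(1+y)^3$. Fubini's theorem and a change of variables give
$$
t(t-1)\int_0^\infty h_j(y)y^{-t-1}dy=\int_0^\infty h_j''(y)y^{1-t}dy=\int_0^1f''(z)\,z^{1-t}(1-z)^t\,dz.
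$$
Divide by the same identity for $f(z)=z^2$, for which $h_j=\phi$.

(c) Second derivatives of $F$ are homogeneous of degree $-1$. Hence $|\partial_{ij}H(x)|\le C_0/(1+\sum_lx_l)$ for some $C_0$. Let $x^{<i}$ agree with $x$ in the coordinates below $i$ and be zero elsewhere. Adding one coordinate at a time gives
$$
H(x)-\sum_jh_j(x_j)=\sum_{i<j}\int_0^{x_i}\!\!\int_0^{x_j}\partial_{ij}H(x^{<i}+ue_i+ve_j)\,dv\,du.
$$
The integrand is at most $C_0(1+u)^{-1/2}(1+v)^{-1/2}$ in absolute value. Also $\int_0^y(1+u)^{-1/2}du\le2\sqrt{\phi(y)}$. This proves the first bound. The second follows from the first and (b). ∎

### A.2 Large Samples

Fix $j\ne k$ and write $X=X_{kj}$. A sample from $\pi^n$ is summarized by its count vector $N\in\mathbb Z_+^S$. Its likelihood ratio is $L(N)=e^{N\cdot X}$. Let
$$
\Lambda(t)=\log\sum_s\pi_k(s)e^{tX(s)},\qquad q_t(s)=\pi_k(s)e^{tX(s)-\Lambda(t)}.
$$
Given numbers $x_n>0$, define
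$$
Z_n=\mathbb E_k[\phi(x_nL)],\qquad \nu_n(N)=P_k(N)\,\phi(x_nL(N))/Z_n .
$$

**Lemma 2.** *Let $\pi$ be noisy and satisfy (R1), and let $x_n>0$ be given for infinitely many $n$. There are a subsequence and a number $t\in[1,2]$ such that, along the subsequence:*

*(a) $N/n\to q_t$ in probability under $\nu_n$;*

*(b) $\mathbb E_k[h_j(x_nL)]/Z_n\to\frac12\mathbb E_{\beta_{2-t}}[F_{kj}'']$ for every $C^2$ function $F$;*

*(c) $\phi(x_n)/Z_n\to0$, provided that $x_n\to0$.*

*Proof.* (a) I use two standard facts about relative entropy (Cover and Thomas, 2006, Chapter 11). The first is
$$
(n+1)^{-|S|}e^{-n\mathrm{KL}(N/n\|\pi_k)}\le P_k(N)\le e^{-n\mathrm{KL}(N/n\|\pi_k)}.
$$
The second is Pinsker's inequality, $\mathrm{KL}(q\|q')\ge\frac12\|q-q'\|_1^2$.

Let $b_n=-\frac1n\log x_n$, and for $q\in\Delta S$ define
$$
J_n(q)=-\mathrm{KL}(q\|\pi_k)+\min_{u\in[1,2]}u\,(q\cdot X-b_n).
$$
Since $\frac12\min\{y,y^2\}\le\phi(y)\le\min\{y,y^2\}$,
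$$
\tfrac12(n+1)^{-|S|}e^{nJ_n(N/n)}\le Z_n\nu_n(N)\le e^{nJ_n(N/n)}.\tag{3}
$$

Let $t_n$ minimize $\Lambda(u)-ub_n$ over $[1,2]$. Because $\Lambda'(u)=q_u\cdot X$, the first-order condition is $(u-t_n)(q_{t_n}\cdot X-b_n)\ge0$ for all $u\in[1,2]$. Thus $t_n$ attains the minimum in $J_n(q_{t_n})$, and $J_n(q_{t_n})=\Lambda(t_n)-t_nb_n$. Taking $u=t_n$ at any other $q$ gives
$$
J_n(q)\le J_n(q_{t_n})-\mathrm{KL}(q\|q_{t_n}).\tag{4}
$$

The functions $J_n$ are uniformly equicontinuous on $\Delta S$. So some count vector has $J_n(N/n)\ge J_n(q_{t_n})-o(1)$, and (3) at this vector bounds $Z_n$ from below. There are at most $(n+1)^{|S|}$ count vectors. Hence (3), (4), and Pinsker's inequality give, for each $\delta>0$,
$$
\nu_n\big(\|N/n-q_{t_n}\|_1>\delta\big)\le2(n+1)^{2|S|}e^{-n(\delta^2/2-o(1))}\to0.
$$
Pass to a subsequence along which $t_n\to t$.

(b) Let $\mathcal G$ be the set of functions $g$ on $(0,\infty)$ for which $g/\phi$ extends continuously to $[0,\infty]$. Pass to a further subsequence along which the law of $x_nL$ under $\nu_n$ converges weakly to a probability measure $\eta$ on $[0,\infty]$. Then, for $g\in\mathcal G$,
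$$
\ell_n(g):=\frac{\mathbb E_k[g(x_nL)]}{Z_n}\longrightarrow\ell(g):=\int\frac g\phi\,d\eta.
$$
For $c>0$, the function $g_c(y)=g(cy)$ is also in $\mathcal G$. I identify $\eta$ from the way $\ell$ responds to this rescaling.

*Step 1: Scaling.* Fix $d\in\mathbb Z^S$ with $\sum_sd_s=0$, and let $c=e^{d\cdot X}$. Then $L(N+d)=cL(N)$. Let $\mathcal N_n$ be the set of count vectors with $\|N/n-q_t\|_1\le\delta_n$. By (a), we can let $\delta_n\to0$ slowly enough that both $\mathcal N_n$ and $\mathcal N_n+d$ have $\nu_n$-probability tending to one. Since $q_t$ has full support, $\mathcal N_n+d$ consists of count vectors for large $n$. Uniformly over $N\in\mathcal N_n$,
$$
\frac{P_k(N)}{P_k(N+d)}=\prod_s\frac{(N_s+d_s)!}{N_s!\,\pi_k(s)^{d_s}}\longrightarrow\prod_s\Big(\frac{q_t(s)}{\pi_k(s)}\Big)^{d_s}=c^t.
$$
Because $g/\phi$ and $g_c/\phi$ are bounded, it follows that
$$
\ell_n(g_c)=\frac1{Z_n}\sum_{N\in\mathcal N_n}P_k(N)\,g(x_nL(N+d))+o(1)=c^t\ell_n(g)+o(1).
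$$
By (R1), the numbers $d\cdot X$ form a dense subgroup of $\mathbb R$. By dominated convergence, $\ell(g_c)$ is continuous in $c$. Therefore
$$
\ell(g_c)=c^t\ell(g)\qquad\text{for all }c>0\text{ and }g\in\mathcal G.\tag{5}
$$

*Step 2: The limit measure.* For compactly supported $g$, (5) says that the locally finite measure $y^t\phi(y)^{-1}\eta(dy)$ on $(0,\infty)$ is invariant under rescaling. It is thus a multiple of $dy/y$. So, for some $A\ge0$,
$$
\ell(g)=\eta(\{0\})\,\frac g\phi(0)+A\int_0^\infty g(y)y^{-t-1}dy+\eta(\{\infty\})\,\frac g\phi(\infty).
$$
Replacing $g$ by $g_c$ multiplies the three terms by $c^2$, $c^t$, and $c$, respectively. By (5), $\eta(\{0\})=0$ unless $t=2$, and $\eta(\{\infty\})=0$ unless $t=1$. If $t\in\{1,2\}$, then $\int_0^\infty\phi(y)y^{-t-1}dy=\infty$, which forces $A=0$.

In each case only one term remains, and $\ell(\phi)=1$ determines its coefficient. Lemma 1(b) now gives $\ell(h_j)=\frac12\mathbb E_{\beta_{2-t}}[F_{kj}'']$.

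(c) A change of measure gives
$$
\frac{Z_n}{\phi(x_n)}\ge\frac{Z_n}{x_n^2}=\mathbb E_j\Big[\frac1{x_n+1/L}\Big].
$$
Under $P_j$, the law of large numbers gives $L\to\infty$ in probability. Since $x_n\to0$, the right side tends to infinity. ∎

### A.3 Proof of Theorem 2

First, for every separating $\pi$ and every $C^2$ function $F$,
$$
T_{\pi^n}F(\mu)\to\sum_i\mu_iF(e_i)\quad\text{uniformly in }\mu.\tag{6}
$$
To see this, guess the type whose $\pi_i$ is closest to $N/n$. The largest error probability $\epsilon_n$ across types tends to zero. Let $i$ be the true type and $\mu'$ the posterior. Since $\mu'$ is the conditional mean of $e_i$, it minimizes mean squared error, so $\mathbb E\|\mu'-e_i\|_2^2\le2\epsilon_n$. As $F$ is Lipschitz, (6) follows.

**Statement (i).** Let $F=W-\underline\Delta(\pi)Q$. By (1), $T_\pi F\ge F$. Iterating and applying (6) gives $\sum_i\mu_iF(e_i)\ge F(\mu)$. That is, $r_\infty(\mu)\ge\underline\Delta(\pi)$ for every market that is not pure.

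Now fix $j\ne k$. By Lemma 1(a), $\mathbb E_k[h_j(yL_j)]\ge h_j(y)$ for all $y>0$. Integrate against $y^{-t-1}$, where $1<t<2$. The integrals converge absolutely by Lemma 1(b), and a change of variables gives
$$
\big(\mathbb E_k[L_j^t]-1\big)\int_0^\infty h_j(y)y^{-t-1}dy\ge0.
$$
The first factor is positive because $L_j$ is nonconstant and has mean one. By Lemma 1(b), $\mathbb E_{\beta_a}[F_{kj}'']\ge0$ for $a\in(0,1)$. By weak continuity, this extends to $a\in[0,1]$. Since $Q_{kj}''=4$, we obtain $\frac14\mathbb E_{\beta_a}[W_{kj}'']\ge\underline\Delta(\pi)$. Hence $\underline\rho\ge\underline\Delta(\pi)$.

**Statement (ii).** Take markets $\mu^n$ that are not pure, and suppose $r_{\pi^n}(\mu^n)\to r$ along some subsequence. By (1) and statement (i), it suffices to show that $r\in[\underline\rho,\overline\rho]$. We may assume $\mu^n\to\mu$. If $\mu$ is not pure, then (6), applied to $W$ and $Q$, gives $r=r_\infty(\mu)$.

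Suppose instead that $\mu=e_k$. Let $x_j^n=\mu_j^n/\mu_k^n$, which tends to zero for $j\neq k$. Pass to a subsequence along which the nonempty set of types $j\ne k$ with $x_j^n>0$ is constant. The sums below run over this set. Apply Lemma 2 to each such $j$ in turn, obtaining $Z_n^j$, $\nu_n^j$, and $t_j$.

Under $\nu_n^j$, the frequencies $N/n$ converge to the distribution proportional to $\pi_ke^{t_jX_{kj}}$. Since $t_j\ge1$, (R2) implies that these limits are distinct. So for $i\ne j$ there are sets $E_n$ with $\nu_n^i(E_n)\to1$ and $\nu_n^j(E_n)\to0$. The Cauchy–Schwarz inequality on $E_n$ and its complement gives
$$
\frac{\mathbb E_k\sqrt{\phi(x_i^nL_i)\phi(x_j^nL_j)}}{\sqrt{Z_n^iZ_n^j}}=\sum_N\sqrt{\nu_n^i(N)\nu_n^j(N)}\le\sqrt{\nu_n^j(E_n)}+\sqrt{1-\nu_n^i(E_n)}\to0.
$$

By Lemma 1(c), $\mathbb E_k[H(x^nL)]$ therefore differs from $\sum_j\mathbb E_k[h_j(x_j^nL_j)]$ by $o(\sum_jZ_n^j)$. By Lemmas 1(c) and 2(c), $H(x^n)$ is also $o(\sum_jZ_n^j)$. Lemmas 1(a) and 2(b) now yield
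$$
\frac{T_{\pi^n}F(\mu^n)-F(\mu^n)}{\mu_k^n}=\frac12\sum_jZ_n^j\,\mathbb E_{\beta_{2-t_j}}[F_{kj}'']+o\Big(\sum_jZ_n^j\Big).
$$
Dividing the case $F=W$ by the case $F=Q$,
$$
r_{\pi^n}(\mu^n)=\frac{\sum_jZ_n^j\cdot\frac14\mathbb E_{\beta_{2-t_j}}[W_{kj}'']}{\sum_jZ_n^j}+o(1).
$$
The first term is an average of numbers in $[\underline\rho,\overline\rho]$, so $r$ lies in this interval. ∎

### A.4 Proof of Theorem 1

By (2), the value of $r_\infty$ at $(1-m)e_i+me_j$ is $\frac14\mathbb E_{\tau_m}[W_{ij}'']$. Mirroring a test amounts to exchanging $i$ and $j$. Hence every mean in (B) is at least $4\underline\rho$. Theorem 2(i) then shows that (A) implies (B), and it also proves the last sentence of the theorem. Rich datasets exist, so (C) implies (A). By Theorem 2(ii), it remains to show that (B) implies $\underline\rho>0$.

Assume (B). The beta means are bounded away from zero by compactness. To bound $r_\infty$, let $G(\mu)=\sum_i\mu_iW(e_i)-W(\mu)$. By (2), $G>0$ at every market with exactly two types. The monopoly prices are distinct, since $p_i=p_j$ would make $W_{ij}$ affine.

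Take a market $\mu$ that is not pure, and consider the polytope
$$
\Big\{\mu'\in\Delta\Theta:\sum_i\mu_i'R_i'(p(\mu))=0\Big\}.
$$
The price is constant on this polytope, so $G$ is linear there. Each extreme point has at most two types in its support, and at most one extreme point is pure. A representation of $\mu$ as a mixture of extreme points must therefore put positive weight on a market with exactly two types. Thus $G(\mu)>0$.

Finally, the derivative of $G$ at $e_k$ in the direction $e_j-e_k$ is $\frac12\mathbb E_{\beta_1}[W_{kj}'']>0$. So $G(\mu)\ge c(1-\mu_k)$ near $e_k$ for some $c>0$, while $1-\|\mu\|_2^2\le2(1-\mu_k)$. Hence $r_\infty$ is bounded away from zero near each pure market. It is continuous and positive elsewhere, so $\underline\rho>0$. ∎

The polytope argument with weak inequalities gives the first row of Table 1.

### A.5 Proof of Proposition 1

*Step 1: Separating a test from the others.* Since $\mathcal T\setminus\mathcal T'$ is nonempty and relatively open, it contains a test $\tau$ that is, up to mirroring, either some $\tau_m$ or some $\beta_a$ with $0<a<1$. I claim that $\tau$ is not a mixture of other tests.

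Suppose $\tau$ is a mixture of tests. It has no atoms, so the two point masses get no weight. The other tests have continuous densities that are uniformly bounded on compact subsets of $(0,1)$. The mixture identity therefore holds for densities at every $z\in(0,1)$.

If $\tau=\tau_m$, its density vanishes at both endpoints. By Fatou's lemma, the beta tests and their mirror images get no weight. The triangular densities are concave, and their mixture is affine on each side of $m$. Almost every component must then be affine on each side of $m$, and so equals $\tau_m$.

If $\tau=\beta_a$, its density is $o(1-z)$ as $z\to1$. By Fatou's lemma, only the tests $\beta_b$ get weight. Let $\lambda$ be the distribution of $b$, and divide by the density of $\beta_a$. This gives $\int c_b\,y^{b-a}\lambda(db)=1$ for all $y=z/(1-z)>0$, with constants $c_b>0$. Letting $y\to0$ and $y\to\infty$ forces $b=a$ almost surely. This proves the claim.

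The mixtures of $\mathcal T'$ form a weakly compact convex set that excludes $\tau$. By the separation theorem, some continuous function $w$ has mean at least $1$ under each test in $\mathcal T'$ and at most $-1$ under $\tau$. Replace $w$ by a polynomial within uniform distance $\frac12$.

*Step 2: Constructing the demand curves.* Choose a polynomial $\xi$ that is positive on $[-1,2]$ and satisfies $\xi'=-w$. Consider the system
$$
p'(z)=\frac{p(z)\xi(z)}{y(z)},\qquad y'(z)=p(z),\qquad p(-1)=1,\quad y(-1)=y_0.
$$
Both functions increase, and $p\le\exp(3\max\xi/y_0)$, so the solution exists on $[-1,2]$. Take $y_0>4$ large enough that $p\le2$.

On $I=[p(-1),p(2)]$, define $R(p(z))=y(z)-zp(z)$, which is positive. Then $R'(p(z))=-z$ and $R''<0$. The demand $D(p)=R(p)/p$ satisfies $D'(p(z))=-y(z)/p(z)^2<0$. Let $D_1=D$ and $D_2=D+1$ on $I$, with both constant below $I$ and zero above it. Assumption 1 holds.

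In the market with share $z$ of type 2, the price is $p(z)$. The derivative of total surplus with respect to $z$ is
$$
p(2)+p(z)D'(p(z))p'(z)=p(2)-\xi(z).
$$
Hence $2W_{12}''=w$. ∎

### A.6 Proof of Corollary 1

Let $\gamma=(\gamma^l)_l$ specify a distribution over the types within each group $l$. The mixed demand curves $\sum_i\gamma_i^lD_i$ satisfy Assumption 1. Their value function is $W^\gamma(\lambda)=W(\sum_l\lambda_l\gamma^l)$. Let $\underline\Delta^\gamma(\pi)$ be the worst-case rate in the model whose types are these mixtures.

Updating changes $\lambda$ and leaves $\gamma$ fixed. Also $Q(\sum_l\lambda_l\gamma^l)=\sum_l\|\gamma^l\|_2^2\lambda_l^2$, with coefficients in $[1/K,1]$. Thus $\pi$ is strictly per se good if and only if $\inf_\gamma\underline\Delta^\gamma(\pi)>0$. Necessity now follows from Theorem 1.

For sufficiency, let $\pi$ be rich as a dataset about groups. By Theorem 2 and Section A.4, $\underline\Delta^\gamma(\pi^n)$ has a positive limit for each $\gamma$. If the Hessians of $W^\gamma$ and $W^{\gamma'}$ differ everywhere by at most $2\epsilon$ in operator norm, then $\epsilon\|\lambda\|_2^2\pm(W^\gamma-W^{\gamma'})$ is convex. This implies $|\underline\Delta^\gamma(\pi^n)-\underline\Delta^{\gamma'}(\pi^n)|\le\epsilon$ for every $n$. The Hessian is jointly continuous in $(\gamma,\lambda)$, and $\gamma$ ranges over a compact set. A finite cover therefore gives $\inf_\gamma\underline\Delta^\gamma(\pi^n)>0$ for all large $n$.

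If the price intervals of two groups met, two of their mixtures would have the same monopoly price. Welfare would be affine between them, contradicting (B). ∎

## B Derivation for Examples

### B.1 Example 1

The monopoly prices are $1/(\theta_i-1)$, and $R_i''<0$ for $p<2/(\theta_i-1)$. So $\theta_K<2\theta_1-1$ gives Assumption 1.

Let $U_l=2V_l$ be total surplus, and let dots denote derivatives with respect to $v=\log(1+p)$. With $\varepsilon=(1+p)/p$ and $\omega_l=(1+p)^{1-\theta_l}$,
$$
\dot R_l=\omega_l\Big(1-\frac{\theta_l}\varepsilon\Big),\qquad \ddot R_l=\omega_l\Big(1-2\theta_l+\frac{\theta_l^2}\varepsilon\Big),\qquad \dot U_l=-\frac{\omega_l\theta_l}\varepsilon,\qquad\dot\varepsilon=-\varepsilon(\varepsilon-1).
$$
The first-order condition says that $\varepsilon$ is the mean of $\theta_l$ under weights proportional to $\mu_l\omega_l$. Let $\mathrm{Var}$ be the corresponding variance. Differentiating the homogeneous extension of $W$ gives
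$$
2\,\partial_lW(\mu)=U_l-\frac{\sum_i\mu_i\dot U_i}{\sum_i\mu_i\ddot R_i}\,\dot R_l=U_l-\frac{\dot R_l}\Gamma,\qquad\Gamma=\varepsilon-1-\frac{\mathrm{Var}}\varepsilon.\tag{7}
$$
Here $\Gamma>0$ by the second-order condition.

*Parts (a) and (b).* Consider markets containing only types $i<j$. Let $u=\theta_i\theta_j/\varepsilon$, so that $\varepsilon$ and $u$ lie in $[\theta_i,\theta_j]$. Then $\mathrm{Var}=(\varepsilon-\theta_i)(\theta_j-\varepsilon)$, and
$$
\Gamma=2\varepsilon+u-1-\theta_i-\theta_j,\qquad\dot\Gamma=-(\varepsilon-1)(2\varepsilon-u).
$$
For $l\in\{i,j\}$, the identity $\theta_l^2=(\theta_i+\theta_j)\theta_l-\theta_i\theta_j$ gives $\Gamma\dot U_l-\ddot R_l=(u-1)\dot R_l$. Along these markets, the derivative of (7) with respect to $v$ is therefore $\kappa\dot R_l/\Gamma^2$, where
$$
\kappa=(u-1)\Gamma-(\varepsilon-1)(2\varepsilon-u).
$$
Since $dv/dz=(\dot R_j-\dot R_i)/(-\sum_l\mu_l\ddot R_l)$,
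$$
2W_{ij}''=\frac{\kappa\,(\dot R_j-\dot R_i)^2}{\Gamma^2\,(-\sum_l\mu_l\ddot R_l)},
$$
which has the sign of $\kappa$. Because $u>1$ and $\Gamma\le\varepsilon-1$,
$$
\kappa\le(\varepsilon-1)\big(2(u-\varepsilon)-1\big),
$$
with equality at both pure markets.

If $\theta_K-\theta_1<\frac12$, every $W_{ij}''$ is strictly negative on $[0,1]$, and Theorem 1 gives (a). If $\theta_K-\theta_1>\frac12$, then $W_{1K}''(0)>0>W_{1K}''(1)$. The two point masses are tests, so the last sentence of Theorem 1 gives (b).

*Part (c).* Use the notation of Section A.1 with $F=W$ and $k=2$. Let $M$ be the Hessian of $H$ at zero. Choose $\bar x_1,\bar x_3>0$ with $\bar x_1R_1'(p_2)+\bar x_3R_3'(p_2)=0$. The price is constant along the ray $e_2+y\bar x$, so $\bar x^\top M\bar x=0$. Along this ray, $\mathrm{Var}$ has a positive derivative at $y=0$. Since $\dot R_1\ne0$ at $p_2$, (7) shows that $M\bar x\ne0$. So some strictly positive $x^*$ near $\bar x$ satisfies $x^{*\top}Mx^*>0$.

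For exponents satisfying $b_j<t<2b_j$, $j\in\{1,3\}$, define
$$
\Psi(x)=\int_0^\infty H(x_1y^{b_1},x_3y^{b_3})\,y^{-t-1}dy.
$$
Lemma 1(c) and a change of variables give $|\Psi(x)|\le C'(x_1^{t/b_1}+x_3^{t/b_3})$ for some $C'$. When $b_1=b_3=1$, we have $\Psi(x^*)\to+\infty$ as $t\uparrow2$. Fix $t\in(1,2)$ with $\Psi(x^*)>0$. By dominated convergence, this inequality persists for $b_1=1$ and $b_3$ slightly above $1$. Fix such exponents.

Let $S=\{0,1,\sqrt2\}$, let $\pi_2$ be uniform, and put $\psi(b)=\log\sum_s\pi_2(s)e^{bs}$. Define $\pi_j(s)=\pi_2(s)e^{b_js-\psi(b_j)}$ for $j\in\{1,3\}$. This dataset is noisy and satisfies (R1).

Suppose $\pi^n$ is per se bad. By Lemma 1(a), $\mathbb E_2[H(xL)]\le H(x)$ for all $x\ge0$. Here $L_j=e^{b_jY-n\psi(b_j)}$, where $Y$ is the sum of the $n$ records. Substitute $x_j=x_j^*e^{n\psi(b_j)}y^{b_j}$ and integrate against $y^{-t-1}$ to obtain
$$
e^{n\psi(t)}\,\Psi(x^*)\le C'\sum_{j\in\{1,3\}}(x_j^*)^{t/b_j}e^{nt\psi(b_j)/b_j}.
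$$
The function $\psi(b)/b$ is strictly increasing, and $b_j<t$. The inequality therefore fails for all large $n$. But if $\pi^n$ were per se bad for one $n$, it would be so for every multiple of $n$. Hence no $\pi^n$ is per se bad. ∎

### B.2 Example 2

Assumption 1 holds with $I=[A_1/4,A_1]$. Let $A=\sum_i\mu_iA_i$ and $B=\sum_i\mu_iB_i$. The price is $A/2$. Up to an affine function of $\mu$, consumer surplus is $-\frac38A^2-B\log A$. Thus, for $i<j$,
$$
\frac{W_{ij}''}{(A_j-A_i)^2}=-\frac34+\frac2A\cdot\frac{B_i-B_j}{A_j-A_i}+\frac B{A^2}>0,
$$
where the inequality uses $A\le A_K$ and the assumed bound on the slopes. Theorem 1 gives the first claim.

The Hessian of $-\frac38A^2-B\log A$ with respect to $(A,B)$ has determinant $-1/A^2<0$. If the points $(A_i,B_i)$ are not collinear, their convex hull has nonempty interior. Then $W$ is not convex, so splitting some market lowers consumer surplus. ∎
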